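# A Short Proof of the Rate Bound for the TreeRank Tournament Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeRank Tournament algorithm of Clémençon and Robbiano learns a tripartite ranking rule by letting two bipartite splits compete at each node of a tree. Their main theorem bounds the distance between the ROC surface of this rule and that of its population counterpart. We prove the bound by iterating one inequality between symmetric differences of cells. The proof imports no result on ranking, needs no smoothness assumption, and replaces the factor $c_0^J$ at depth $J$ by a multiple of $2^J$. The statement needs one correction. The original argument tacitly gives the two trees the same tournament winners, and this is the comparison for which the bound always holds. If the population tree selects its own winners, we obtain the bound under a weak condition on near ties, and we show that it is false in general.

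**Keywords:** Multipartite ranking, ROC surface, recursive partitioning, rate bounds

**AMS Subject Classification:** 62G20; 62H30

## 1. Introduction

In multipartite ranking, each observation carries a label from a finite ordered set, such as a grade of illness or of credit risk. One seeks a score that sorts new observations as their labels would. For two labels, the TreeRank algorithm of Clémençon and Vayatis (2009) builds such a score by recursive optimization of the ROC curve. Clémençon and Robbiano (2015) extended it to three labels by means of a tournament between bipartite splits. Their main result, Theorem 5.2, is a rate bound for the distance between the learned tree and a population tree.

The only proof we know of is the sketch given there. At each depth it passes between the volume under the ROC surface, two areas under ROC curves, and symmetric differences of cells. It relies on Lemma 19 and the proof of Theorem 15 in Clémençon and Vayatis (2009), on Lemma 1 in Clémençon et al. (2011), and on Theorem 2 in Clémençon et al. (2013). The later analysis of similarity trees by Clémençon and Vogel (2019) also refers back to the 2009 argument.

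This note gives a direct proof. We show that one split turns an error $\xi$ on a cell of mass $m$ into an error of order at most $m^{-6/a}\xi^a$ on its children, where $a$ is the noise exponent. We iterate this along a branch. Small leaves, for which the resulting bound is poor, cannot contribute more than their own mass. The only outside tools are Sauer's lemma and the relative Vapnik–Chervonenkis inequality.

Read literally, the original theorem is false (Proposition 5.3). Its sketch assumes that the same pair of labels wins the empirical and the population tournament at every node, which can fail near a tie. Theorem 5.1 establishes the full bound, under fewer assumptions, for the population tree that has the same winners as the empirical one. Corollary 5.2 recovers the literal bound unless tournaments are tied or are decided by doubly exponentially small margins.

Several ideas are borrowed. The level-by-level comparison of two trees is due to Clémençon and Vayatis (2009), and the original sketch already controls symmetric differences through the noise condition. Converting excess risk into mass and localizing the stochastic error are standard since Mammen and Tsybakov (1999) and Tsybakov (2004). Scornet et al. (2015) deal with ties in regression trees by comparing empirical cuts with the set of all optimal population cuts.

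Section 2 fixes the framework. Sections 3 and 4 describe the algorithm and its population version, and section 5 states the results. The bounds are proved in Appendix A. Appendix B, on which they do not depend, contains the counterexample.

## 2. Background and Preliminaries

### 2.1. *Multipartite Ranking*

Let $(X,Y)$ take values in $\mathcal X\times\{1,2,3\}$ and let $F$ be the law of $X$. Write
$$\eta_i(x)=\mathbb P\{Y=i\mid X=x\},\qquad \eta(x)=\mathbb E[Y\mid X=x],\qquad P_i(B)=\mathbb P\{X\in B,\,Y=i\}.$$
Set $p_i=P_i(\mathcal X)$, $p=\min_i p_i>0$ and $F_i=P_i/p_i$. As in the original paper, the class distributions $F_i$ are equivalent, so we may take all $\eta_i$ positive. For $k\in\{1,2\}$ put
$$\rho_k=\frac{\eta_{k+1}}{\eta_k+\eta_{k+1}},$$
an increasing transform of $dF_{k+1}/dF_k$. We keep the monotone likelihood ratio condition and the noise assumption. The latter goes back to Clémençon et al. (2008, 2013).

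**Condition 2.1:** For all $x,x'$, if $\rho_2(x)<\rho_2(x')$ then $\rho_1(x)\le\rho_1(x')$.

**Assumption 2.2:** There are $c<\infty$ and $a\in(0,1)$ such that $\mathbb E|\rho_k(X)-\rho_k(x)|^{-a}\le c$ for all $x$ and $k$.

By contraposition, Condition 2.1 is symmetric in $\rho_1$ and $\rho_2$. With $\kappa=2c\ge1$, Assumption 2.2 gives, for every real $t$ and every $h\ge0$,
$$\mathbb E|\rho_k(X)-t|^{-a}\le\kappa,\qquad F(|\rho_k-t|\le h)\le\kappa h^a.\tag{1}$$
Indeed, if $|\rho_k(x_i)-t|\to\inf_x|\rho_k(x)-t|$, then $\limsup_i|\rho_k(X)-\rho_k(x_i)|\le2|\rho_k(X)-t|$. Fatou's lemma gives the first inequality and Markov's inequality the second. In particular $\rho_k(X)$ has no atom.

### 2.2. ROC *Analysis*

All our scoring functions $s$ are integer valued. Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$, and let $F_{s,i}$ be the cdf of $s(X)+U$ given $Y=i$. The ROC surface, with the usual planar interpolation across ties, is
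$$\mathrm{ROC}_s(\alpha,\gamma)=\big(F_{s,2}\circ F_{s,3}^{-1}(1-\gamma)-F_{s,2}\circ F_{s,1}^{-1}(\alpha)\big)_+ .$$
Its integral $\mathrm{VUS}(s)$ is the probability that $s$ puts independent draws from $F_1,F_2,F_3$ in increasing order, ties being broken at random. We measure errors by
$$d_1(s,s')=\iint_{(0,1)^2}|\mathrm{ROC}_s-\mathrm{ROC}_{s'}|,$$
so that $|\mathrm{VUS}(s)-\mathrm{VUS}(s')|\le d_1(s,s')\le1$.

**Lemma 2.3:** *We have $d_1(s,s')\le(6/p)\,F(s\ne s')$.*

## 3. The TreeRank Tournament Algorithm

The sample consists of the first $n$ terms of a sequence of independent copies of $(X,Y)$. Hats denote empirical measures, with $\widehat F_i=0$ if label $i$ is absent. A cell $\mathcal C$ is split by choosing a subset in a class $\mathcal L(\mathcal C)$. The usual measurability conventions apply.

**Assumption 3.1:** The class $\mathcal L(\mathcal X)$ has finite VC dimension $V$ and contains all level sets $\{\eta\ge r\}$, $r\in\mathbb R$. For each cell, $\mathcal L(\mathcal C)=\{A\cap\mathcal C:A\in\mathcal L(\mathcal X)\}$.

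This is the original hypothesis, with the trace property understood to hold on every cell that the algorithm splits. The tournament score of a subset $A\subset\mathcal C$ is
$$H(\mathcal C,A)=\frac12F_3(A)F_1(\mathcal C\setminus A)+\frac16\prod_{i=1}^3F_i(A)+\frac16\prod_{i=1}^3F_i(\mathcal C\setminus A),$$
and $\widehat H$ is its empirical version. Starting from $\mathcal C_{0,0}=\mathcal X$, the algorithm treats each cell $\mathcal C=\mathcal C_{j,l}$, $j<J$, as follows.

1. (LeafRank runs.) For $k=1,2$, the *$k$-th empirical candidate* is a maximizer over $A\in\mathcal L(\mathcal C)$ of
$$\widehat F_{k+1}(A)/\widehat F_{k+1}(\mathcal C)-\widehat F_k(A)/\widehat F_k(\mathcal C).\tag{2}$$
If a denominator vanishes, any member of $\mathcal L(\mathcal C)$ may be taken.
2. (Tournament.) A candidate with the larger value of $\widehat H(\mathcal C,\cdot)$ becomes the left child $\mathcal C_{j+1,2l}$, and its index $k$ is the *winner*. The rest of $\mathcal C$ is the right child $\mathcal C_{j+1,2l+1}$.

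The output is $s_{2^J}=\sum_{l<2^J}(2^J-l)\,\mathbb I_{\mathcal C_{J,l}}$.

## 4. The Population Approximation Scheme

Fix $k$ and a set $\bar{\mathcal C}$ of positive mass, and define
$$t=\frac{P_{k+1}(\bar{\mathcal C})}{(P_k+P_{k+1})(\bar{\mathcal C})},\qquad g=(\eta_k+\eta_{k+1})(\rho_k-t),\qquad G(B)=\int_Bg\,dF.\tag{3}$$
Then $G=(1-t)P_{k+1}-tP_k$ and $G(\bar{\mathcal C})=0$. The population version of (2) is a positive multiple of $G(A)$. Up to null sets, its maximizer over all $A\subset\bar{\mathcal C}$ is therefore $\bar{\mathcal C}\cap\{\rho_k\ge t\}$. We call this set the *$k$-th population candidate*. It splits $\bar{\mathcal C}$ into two parts of positive mass, because $G(\bar{\mathcal C})=0$ and $g\ne0$ almost everywhere.

**Lemma 4.1:** *Under Condition 2.1 and Assumption 2.2, the set $\{\rho_k\ge t\}$ agrees up to a null set with a level set $\{\eta\ge r\}$.*

Choosing an index $k$ at each node defines a *population tree*, and hence a scoring function. There are finitely many population trees of each depth. Two of them concern us.

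- The *coupled tree*, with cells $\bar{\mathcal C}_{j,l}$ and scoring function $\bar s_{2^J}$, uses at each node the winner of the empirical tournament at that node.
- An *exact tree* uses at each node a population candidate with the larger value of $H$. This is the approximation scheme of Clémençon and Robbiano, who leave ties unspecified. We write $s^*_{2^J}$ for the exact tree that resolves ties in favour of the empirical winner. If distinct candidates are never tied, the exact tree is unique and does not depend on the sample.

## 5. Main results

Set
$$r_J=\frac{a^J}{2(1+a)^J},\qquad \Psi_J(n,\delta)=\Big(\frac Vn\Big)^{r_J}+\Big(\frac{\log(1/\delta)}n\Big)^{r_J},\qquad b=\frac6{a(1-a)}.$$
The original theorem asserts that, with probability at least $1-\delta$, for all $J,n\ge1$,
$$d_1(s_{2^J},s^*_{2^J})\le c_0^J\big\{(c_1^2V/n)^{r_J}+(c_2^2\log(1/\delta)/n)^{r_J}\big\}.\tag{4}$$
Besides our hypotheses, it assumes that the likelihood ratios are bounded, that $\eta(X)$ has a density, and that the optimal ROC surface has bounded second derivatives where it is positive. We use none of these three.

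### 5.1. *Learning rate bounds*

**Theorem 5.1:** *Suppose that Condition 2.1 and Assumptions 2.2 and 3.1 hold. There is a constant $C\ge1$, depending only on $a$, $c$ and the law of $(X,Y)$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $J\ge1$ and $n\ge1$,*
$$d_1(s_{2^J},\bar s_{2^J})\le C\,2^J\,\Psi_J(n,\delta).$$

This is (4) for the coupled tree, with $c_0=2C$ and $c_1=c_2=1$. To pass to the exact tree, consider the differences between the scores of the two candidates at all nodes of depth less than $J$ in exact trees. Let $\gamma_J\in(0,1]$ be the smallest nonzero absolute difference, with $\gamma_J=1$ if there is none.

**Corollary 5.2:** *On the same event, after enlarging $C$, for all $J\ge1$ and $n\ge1$,*
$$d_1(s_{2^J},s^*_{2^J})\le C\,2^J\,\gamma_J^{-(1+b)(1+a)^{1-J}}\,\Psi_J(n,\delta).$$
*Hence (4) holds on any bounded range of depths with no further assumption. It holds for all depths if $\log(1/\gamma_J)=O(J(1+a)^J)$.*

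### 5.2. *Near ties*

Some restriction on near ties is necessary in Corollary 5.2, however exact ties are resolved.

**Proposition 5.3:** *Fix $a\in(0,1)$. There are a law and a class with $V=1$, satisfying all the hypotheses of the original theorem, with the following property. For every $N$ there exist $J$ and $n$ such that, with probability greater than $1/3$, every exact tree $s^*$ of depth $J$ satisfies*
$$d_1(s_{2^J},s^*)\ge|\mathrm{VUS}(s_{2^J})-\mathrm{VUS}(s^*)|>N^Jn^{-r_J}.$$
*Thus (4) fails at $\delta=1/3$ for every choice of $c_0,c_1,c_2$.*

## 6. Conclusion

The rate bound for TreeRank Tournament follows from the Hölder stability of a single bipartite split. The proof of Theorem 5.1 never uses the tournament score, so it covers any rule for choosing between the two candidates. At fixed depth it also improves the exponent $r_J$ to $a^J/(2+2a)$, as (A4) below shows. The tournament matters only when the exact population winners must be identified, and near ties prevent this at the stated rate.

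## Appendix A. Technical proofs

### Proof of Lemma 2.3

Let $h=F(s\ne s')/p$, so that $\|F_{s,i}-F_{s',i}\|_\infty\le h$ for each $i$. For $i\in\{1,3\}$ let $R_s=F_{s,2}\circ F_{s,i}^{-1}$, extended by $0$ to the left of $(0,1)$ and by $1$ to the right. Then $R_s(u-h)-h\le R_{s'}(u)\le R_s(u+h)+h$. Since $R_s$ is nondecreasing,
$$\int_0^1|R_s-R_{s'}|\le h+\int_{\mathbb R}\big(R_s(u+h)-R_s(u-h)\big)\,du=3h.$$
Add the bounds for $i=1$ and $i=3$. ∎

### Proof of Lemma 4.1

With $u=\eta_1/\eta_2$ and $v=\eta_3/\eta_2$, we have $\eta=2+(v-u)/(1+u+v)$. This is strictly increasing in each of $\rho_1=1/(1+u)$ and $\rho_2=v/(1+v)$. By Condition 2.1, $\rho_k(x)<\rho_k(x')$ therefore implies $\eta(x)<\eta(x')$. Hence $\{\rho_k\ge t\}$ lies between $\{\eta>r\}$ and $\{\eta\ge r\}$, where $r$ is the infimum of $\eta$ on it. The set $\{\eta=r\}$ is null because $\rho_k$ is constant there. ∎

### Proof of Theorem 5.1

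Put $z=(V+\log(1/\delta))/n$. Let $\mathcal B_J$ consist of the intersections of $J+1$ sets, each a member of $\mathcal L(\mathcal X)$ or the complement of one. Since $\emptyset$ and $\mathcal X$ are level sets, $V\ge1$ and shorter intersections also belong to $\mathcal B_J$.

**Lemma A.1:** *There is $c_a\ge1$, depending only on $a$, such that the following holds with $\zeta=c_aJz^{1/(2+2a)}$. With probability at least $1-\delta$, for all $J,n$ with $\zeta\le1$, all $B\in\mathcal B_J$ and all $i$,*
$$|\widehat P_i(B)-P_i(B)|\le\zeta\max\{F(B),\zeta^a\}.\tag{A1}$$

*Proof.* We use the relative VC inequality (see Cortes et al. 2019, section 3). If a class of events has at most $S$ traces on any $2n$ points, then with probability at least $1-\delta'$ each of its members $E$ satisfies
$$|\widehat{\mathbb P}(E)-\mathbb P(E)|\le2\sqrt{\mathbb P(E)\,y}+4y,\qquad y=\log(8S/\delta')/n.$$
If $\zeta\le1$, then $z\le1$ and $n\ge V$. By Sauer's lemma, $\mathcal L(\mathcal X)$ has at most $(2en/V)^V$ traces on $2n$ points. For the events $B\times\{i\}$ we may thus take $S=3(4en/V)^{V(J+1)}$.

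Choose $\delta'=\delta/(2^{J+1}n^2)$, whose sum over $J$ and $n$ is less than $\delta$. Since $\log n\le V\log(en/V)$, the number $y$ is at most a universal multiple of $Jz\log(e/z)$. As $(2+a)/(2+2a)<1$, a large enough $c_a$ ensures $16y\le\zeta^{2+a}$, which gives (A1). ∎

The rest of the proof is deterministic. The next lemma shows that $|g|$ cannot be small on a large set.

**Lemma A.2:** *In the notation (3), let $m=F(\bar{\mathcal C})$ and $q=\frac12\int_{\bar{\mathcal C}}|g|\,dF\le\frac12$. Then $P_k(\bar{\mathcal C})\ge q$ and $P_{k+1}(\bar{\mathcal C})\ge q$. Moreover, for every measurable $D$,*
$$2q\ge m\Big(\frac m\kappa\Big)^{2/a},\qquad \int_D|g|\,dF\ge F(D)\Big(\frac{qF(D)}{2\kappa^2}\Big)^{1/a}.$$

*Proof.* Reversing the labels replaces $(\rho_1,\rho_2)$ by $(1-\rho_2,1-\rho_1)$, so we may assume $k=2$. The positive and negative parts of $g$ both have integral $q$ over $\bar{\mathcal C}$, and $-\eta_2\le g\le\eta_3$. Hence $q$ is at most each of $P_2(\bar{\mathcal C})$, $P_3(\bar{\mathcal C})$ and $F(\rho_2<t)$.

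Since $\eta_2+\eta_3\ge\rho_1$, we have $|g|\ge\rho_1|\rho_2-t|$. Cauchy–Schwarz and (1) give $\mathbb E|g(X)|^{-a/2}\le\kappa$. Next, for each $x$, Condition 2.1 gives
$$\{\rho_2<t\}\subset\{\rho_1\le\rho_1(x)\}\cup\{|\rho_2-t|\le|\rho_2(x)-t|\}.$$
By (1), $q\le\kappa\rho_1(x)^a+\kappa|\rho_2(x)-t|^a$. Dividing by $|g(x)|^a$ and integrating yields $\mathbb E|g(X)|^{-a}\le2\kappa^2/q$.

Finally, Jensen's inequality on $D$ gives, for $r>0$,
$$\int_D|g|\,dF\ge F(D)\big(F(D)/\mathbb E|g(X)|^{-r}\big)^{1/r}.$$
Apply it with $r=a/2$ and $D=\bar{\mathcal C}$, and then with $r=a$. ∎

**Lemma A.3 (one split):** *Assume $\zeta\le1$ and (A1). Split an empirical cell $\mathcal C$ of depth less than $J$ by its $k$-th empirical candidate, and a set $\bar{\mathcal C}$ of mass $m>0$ by its $k$-th population candidate. If $\mathcal C',\bar{\mathcal C}'$ are the two left parts or the two right parts, then*
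$$F(\mathcal C'\Delta\bar{\mathcal C}')+\zeta\le(2\kappa/m)^{6/a}\big(F(\mathcal C\Delta\bar{\mathcal C})+\zeta\big)^a.$$

*Proof.* Write $\xi=F(\mathcal C\Delta\bar{\mathcal C})+\zeta$. Let $A$ be the empirical candidate and let $L\in\mathcal L(\mathcal X)$ be the level set of Lemma 4.1. The sets $D^+=(\mathcal C\cap L)\setminus A$ and $D^-=A\setminus L$ belong to $\mathcal B_J$. We claim that $u=F(D^+\cup D^-)$ satisfies
$$u\le4\kappa^2q^{-2}\xi^a.\tag{A2}$$
This is trivial if $u<\zeta^a$ or $\xi\ge q/2$, so suppose that neither holds.

By (A1), $|\widehat P_i(\mathcal C)-P_i(\bar{\mathcal C})|\le\xi$. Thus $\widehat P_k(\mathcal C)$ and $\widehat P_{k+1}(\mathcal C)$ are at least $q/2$. Since $G(\bar{\mathcal C})=0$, the ratio $\hat t=\widehat P_{k+1}(\mathcal C)/(\widehat P_k+\widehat P_{k+1})(\mathcal C)$ satisfies
$$|\hat t-t|=\frac{|(1-t)\widehat P_{k+1}(\mathcal C)-t\widehat P_k(\mathcal C)|}{(\widehat P_k+\widehat P_{k+1})(\mathcal C)}\le\frac\xi q .$$

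The criterion (2) is a positive multiple of $\widehat G=(1-\hat t)\widehat P_{k+1}-\hat t\widehat P_k$. As $A$ does at least as well as $\mathcal C\cap L$, we have $\widehat G(D^+)\le\widehat G(D^-)$. By (A1) again, $|\widehat G(D^\pm)-G(D^\pm)|\le\zeta u+|\hat t-t|F(D^\pm)$. Together with Lemma A.2, these give
$$u\Big(\frac{qu}{2\kappa^2}\Big)^{1/a}\le\int_{D^+\cup D^-}|g|\,dF=G(D^+)-G(D^-)\le\Big(2\zeta+\frac\xi q\Big)u\le\frac{2\xi}q\,u,$$
and (A2) follows.

Up to a null set, $\mathcal C'\Delta\bar{\mathcal C}'\subset(\mathcal C\Delta\bar{\mathcal C})\cup D^+\cup D^-$. Using $\xi\le2\xi^a$ and the lower bound on $q$, we conclude that
$$F(\mathcal C'\Delta\bar{\mathcal C}')+\zeta\le\xi+u\le5\kappa^2q^{-2}\xi^a\le20(\kappa/m)^{2+4/a}\xi^a\le(2\kappa/m)^{6/a}\xi^a.\qquad∎$$

*End of the proof.* Work on the event of Lemma A.1 and set $\varepsilon=z^{a^J/(2+2a)}$. Since $J^{a^J}$ is bounded, there is $M=M(a,c)\ge1$ with $(2\kappa)^b\zeta^{a^J}\le M\varepsilon$.

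Suppose $\zeta\le1$. Take a node of depth less than $J$ whose coupled cell has mass $m$. All its ancestors have mass at least $m$, and the two trees agree at the root. Iterate Lemma A.3 along the branch, using $1+a+a^2+\dots=1/(1-a)$. For the parts produced by either candidate at this node, we get
$$F(\mathcal C'\Delta\bar{\mathcal C}')+\zeta\le(2\kappa/m)^b\zeta^{a^J}\le Mm^{-b}\varepsilon.\tag{A3}$$
The mass $m_l=F(\bar{\mathcal C}_{J,l})$ of a leaf is at most that of its parent. Therefore
$$F(s_{2^J}\ne\bar s_{2^J})=\sum_{l<2^J}F(\bar{\mathcal C}_{J,l}\setminus\mathcal C_{J,l})\le\sum_{l<2^J}\min\{m_l,\;Mm_l^{-b}\varepsilon\}.\tag{A4}$$
This also holds when $\zeta>1$, since then $M\varepsilon>1$.

Let $\lambda=(1+a)^{1-J}\le1$, so that $\varepsilon^\lambda=z^{r_J}\le\Psi_J(n,\delta)$. We may assume $\varepsilon\le1$, because $d_1\le1$. There are two cases.

- If $\lambda\le1/(1+b)$, each term of (A4) is at most $(M\varepsilon)^{1/(1+b)}\le M\varepsilon^\lambda$.
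- The remaining depths $J$ are finite in number, and so are the population trees of those depths. Their leaves have mass at least some nonrandom $\mu>0$, so each term is at most $M\mu^{-b}\varepsilon^\lambda$.

Lemma 2.3 gives the theorem with $C=6M\mu^{-b}/p$. ∎

### Proof of Corollary 5.2

Consider a node of depth less than $J$ whose coupled cell $\bar{\mathcal C}$ has mass $m$, and suppose $\zeta\le1$. By (A1) and (A3), the parts produced by either candidate satisfy
$$|\widehat F_i(\mathcal C')-F_i(\bar{\mathcal C}')|\le\frac{|\widehat P_i(\mathcal C')-P_i(\bar{\mathcal C}')|+|\widehat P_i(\mathcal X)-p_i|}{p}\le\frac2p\,Mm^{-b}\varepsilon .$$
The score $H$ is $2$-Lipschitz for the maximum norm in its six arguments. Hence the population score of the empirical winner falls short of the best one by at most $(8/p)Mm^{-b}\varepsilon$. This is trivially true for $\zeta>1$ as well. Since $0\le H\le F_1(\bar{\mathcal C})\le m/p$, the shortfall is at most
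$$\sigma=(8/p)(M\varepsilon)^{1/(1+b)}.$$

If $\sigma<\gamma_J$, induction from the root shows that every shortfall is zero. Then $\bar s_{2^J}=s^*_{2^J}$ and Theorem 5.1 applies. Otherwise
$$d_1(s_{2^J},s^*_{2^J})\le1\le(\sigma/\gamma_J)^{(1+b)\lambda}\le(8/p)^{1+b}M\,\gamma_J^{-(1+b)\lambda}\,\varepsilon^\lambda.\qquad∎$$

## Appendix B. Proof of Proposition 5.3

We combine Le Cam's two-point method with Baire's theorem.

**The model.** Take $\mathcal X=[0,1]$, $p_i=1/3$ and $F_2$ uniform. Let $\mathcal L(\mathcal X)$ consist of $\emptyset$ and the intervals $[u,1]$. The pair $f=(f_1,f_3)$ of densities of $F_1$ and $F_3$ is of class $C^2$, with
$$f_1>0,\qquad f_3>0,\qquad f_1'<0<f_3'\qquad\text{on }[0,1].\tag{B1}$$
Then $\rho_1,\rho_2,\eta$ are $C^2$ with positive derivatives, and the optimal surface is $(F_3^{-1}(1-\gamma)-F_1^{-1}(\alpha))_+$. All the original hypotheses therefore hold, for every $a\in(0,1)$.

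Let $\mathcal F_0$ be the set of such pairs with $f_1\propto e^{-x}$ and $f_3\propto e^x$ near $0$. Let $\mathcal F$ be the set of pairs in the $C^2$ closure of $\mathcal F_0$ that satisfy (B1). It is a nonempty open subset of a complete metric space, hence a Baire space.

Population cells are intervals. The two candidates cut an interval $I$ at the interior points $u_1$ and $u_2$ where $f_1$ and $f_3$, respectively, equal their averages over $I$. The cuts and their scores depend continuously on $(f,I)$. For a cut $u$, let $x_i$ and $y_i$ be the $F_i$-masses of the parts of $I$ below and above $u$. Its score is
$$x_1y_3/2+(x_1x_2x_3+y_1y_2y_3)/6 .$$
Call a node *settled* if its two cuts coincide or their scores differ.

**Breaking a tie.** Suppose a node with cell $I$ is unsettled and its ancestors are settled. Let $u$ be one of its cuts. Take a smooth $\psi$, odd about $u$, with $\int_0^u\psi=1$, supported in an interval interior to $I$ that avoids the other cut. Replace $f_1$ by $f_1+\tau\psi$.

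For small $|\tau|$, this preserves membership in $\mathcal F_0$, both cuts of $I$, and the score of the other cut. The score of $u$ changes by $\tau(y_3/2+x_2x_3/6-y_2y_3/6)$, which has the sign of $\tau$. At each ancestor, the masses and the selected cut are unchanged and a strict win persists, so the ancestor stays settled. Cells disjoint from $I$ are unaffected. We can thus settle the node either way by an arbitrarily small perturbation.

**A tie that affects the volume.** Start from any $f\in\mathcal F_0$ and settle the nodes level by level, always perturbing at the larger cut so that the smaller one wins. The densities on the lowest cell $[0,\ell_j]$ of level $j$ are then still the original ones. Each $\ell_{j+1}$ is a cut of $[0,\ell_j]$, and cuts are interior and continuous, so $\ell_j\to0$.

Stop at a level $j\ge1$ where the densities are exponential on all of $I=[0,\ell]$, $\ell=\ell_j$. Settle every node of this level except $I$. The resulting pair $f^0$ can be made arbitrarily close to $f$.

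On $I$ we have $f_1(\ell-x)=\theta f_3(x)$ for a constant $\theta$. Hence $u_2=\ell-u_1$, while $u_1<\ell/2$ by strict convexity of $f_1$. Replacing $u$ by $\ell-u$ preserves $x_1y_3$ and exchanges $x_1x_2x_3$ with $y_1y_2y_3$. So the two cuts are distinct and tied.

Up to a term that does not depend on the cut of $I$, the VUS at depth $J=j+1$ equals
$$\Big[\frac{\ell\,x_1y_3}2+\frac{x_1x_2x_3+y_1y_2y_3}6\Big]+\frac{F_3([\ell,1])}2\big(F_1(I)\,y_2-F_2(I)\,y_1\big).$$
The first term comes from triples lying in $I$, and the second from triples whose third point alone lies above $I$. The first takes the same value at both cuts. The second is uniquely maximized at $u_1$, because $\ell<1$. The two exact trees of $f^0$ therefore have volumes $v_1>v_2$.

**Category.** For an integer $N\ge1$, let $E_{J,n}(f)$ be the event that some exact tree $s^*$ of depth $J$ for $f$ satisfies
$$|\mathrm{VUS}_f(s_{2^J})-\mathrm{VUS}_f(s^*)|\le N^Jn^{-r_J}.$$
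Let $\mathcal E_N$ be the set of $f\in\mathcal F$ with $\mathbb P_f(E_{J,n}(f))\ge2/3$ for all $J$ and $n$.

The set $\mathcal E_N$ is closed. Indeed, if $f^i\to f$, then the laws of the $n$-sample converge in total variation, $\mathrm{VUS}_{f^i}\to\mathrm{VUS}_f$ uniformly, and any sequence of exact trees of depth $J$ for the $f^i$ has a subsequence converging to an exact tree for $f$. Hence $\limsup_iE_{J,n}(f^i)\subset E_{J,n}(f)$, and Fatou's lemma applies.

Suppose $\mathcal E_N$ has nonempty interior. That interior contains a pair $f^0$ as above, with its depth $J$ and volumes $v_1>v_2$. Fix $n$ with $N^Jn^{-r_J}<(v_1-v_2)/4$. Settling the last tie in the two possible ways gives $f^+,f^-\in\mathcal E_N$, each with a unique exact tree of depth $J$.

If these perturbations are small enough, $E_{J,n}(f^+)$ and $E_{J,n}(f^-)$ both have probability greater than $1/2$ under $f^0$. They also force $\mathrm{VUS}_{f^0}(s_{2^J})$ to lie within $(v_1-v_2)/3$ of $v_1$ and of $v_2$ respectively, so they are disjoint. This is a contradiction.

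Every $\mathcal E_N$ is thus nowhere dense. By Baire's theorem some $f\in\mathcal F$ belongs to none of them, which proves the proposition. ∎

## References

Clémençon, S., Depecker, M., and Vayatis, N. (2011), "Adaptive partitioning schemes for bipartite ranking," *Machine Learning*, 83, 31–69.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008), "Ranking and empirical minimization of U-statistics," *Annals of Statistics*, 36, 844–874.

Clémençon, S., and Robbiano, S. (2015), "The TreeRank Tournament algorithm for multipartite ranking," *Journal of Nonparametric Statistics*, 27, 107–126. (Statement numbers follow the manuscript version.)

Clémençon, S., Robbiano, S., and Vayatis, N. (2013), "Ranking data with ordinal labels: optimality and pairwise aggregation," *Machine Learning*, 91, 67–104.

Clémençon, S., and Vayatis, N. (2009), "Tree-based ranking methods," *IEEE Transactions on Information Theory*, 55, 4316–4336.

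Clémençon, S., and Vogel, R. (2019), "On tree-based methods for similarity learning," arXiv:1906.09243.

Cortes, C., Greenberg, S., and Mohri, M. (2019), "Relative deviation learning bounds and generalization with unbounded loss functions," *Annals of Mathematics and Artificial Intelligence*, 85, 45–70; arXiv:1310.5796.

Mammen, E., and Tsybakov, A.B. (1999), "Smooth discrimination analysis," *Annals of Statistics*, 27, 1808–1829.

Scornet, E., Biau, G., and Vert, J.-P. (2015), "Consistency of random forests," *Annals of Statistics*, 43, 1716–1741.

Tsybakov, A.B. (2004), "Optimal aggregation of classifiers in statistical learning," *Annals of Statistics*, 32, 135–166.
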